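# Computing the largest eigenpair by a truncated Newton method at the Lanczos rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mongeau and Torki proposed to compute the largest eigenpair of a large real symmetric matrix by a truncated Newton method, and found it competitive with the Lanczos method in experiments. We prove that a variant of their method, with a different stopping test for the inner conjugate gradient iteration, has the worst-case complexity of the Lanczos method up to an absolute constant. The variant has no parameter and stores a fixed number of vectors. The results concern the standard eigenproblem, without preconditioning and in exact arithmetic.

Let the unit starting vector have a component of norm $\eta>0$ in the leading eigenspace, and let $W$ be the width of the spectrum. The eigenvalue error falls below $\varepsilon$ within $O(\ln(2W/(\eta\varepsilon)))$ Newton steps and $O(\sqrt{W/\varepsilon}\,\ln(2/\eta))$ matrix-vector products, whatever the eigenvalue gaps. On each individual matrix, the number of products is within a logarithmic factor of what unrestarted Lanczos needs on that matrix from its worst starting vector within $45^\circ$ of the eigenspace. With the classical quadratic residual test, the same method can need a number of products of order $W/\varepsilon$.

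**Key words:** Symmetric eigenproblem, truncated Newton method, Jacobi–Davidson method, Lanczos method, global complexity, limited-memory algorithms.

**AMS Subject Classification:** 65F15, 65K10, 49M15, 90C26

## 1 Introduction

The largest eigenpair of a real symmetric matrix $A$ can be found by optimization. One may maximize the Rayleigh quotient $R_A(x):=\langle Ax,x\rangle/\|x\|^2$ or, when $A$ is positive definite, minimize Auchmuty's function [3]

$$P_A(x):=\tfrac14\|x\|^4-\tfrac12\langle Ax,x\rangle .$$

Mongeau and Torki [12] specialized several optimization algorithms to $P_A$, and singled out the truncated Newton method as the most promising. Even with minimal storage, it used only between two and nine times as many matrix-vector products as unrestarted Lanczos [12, Table 3]. They also argued that the directions of negative curvature met in the inner iteration lead towards the largest eigenvalues. This leaves two questions. Why should a Newton method reach the largest eigenvalue, when the other eigenvectors give critical points too? And can it do so as cheaply as the Lanczos method?

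Closely related algorithms are the Jacobi–Davidson method [17] and the trust-region eigensolvers of Absil, Baker and Gallivan [1, 4]. For these, convergence to *some* eigenpair and fast local convergence are known [1, 2]. Notay [13] and Stathopoulos [18] designed inner stopping tests with which nearly optimal performance is observed. General complexity bounds for Newton-type methods on nonconvex functions [8, 15] rely on an eigenvalue computation to leave saddle points, and are polynomially weaker than the Lanczos bounds [11, 14]. Shift-and-invert schemes [7], which keep their shifts above the spectrum, match the Lanczos bounds up to logarithmic factors. Lanczos itself can be run with little storage, by generating its basis twice or by compression [5]. To our knowledge, no global bound of the Lanczos order has been proved for an eigensolver of Newton type.

We answer both questions for a variant of Algorithm 6 of [12], in its minimal-storage form. The variant differs from it in three respects.

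- The Newton equation is restricted to the orthogonal complement of the current iterate, as in [17].
- A direction of nonpositive curvature is followed forwards, as in [19].
- The inner iteration stops as soon as the *smoothed* residual norm is at most $\langle g,p\rangle$, where $g$ is the eigenvalue residual and $p$ is the step.

The idea of weighing the inner residual against the nonlinear terms is due to Notay [13], and smoothed residuals enter the tests of [18]. The precise form of the test matters, as Theorem 3.7 shows.

Section 2 describes the conjugate gradient path and the effect of one step. Section 3 states the algorithm, bounds the number of outer iterations (Theorem 3.1), and bounds the number of products (Theorem 3.3 and Corollary 3.6). We conclude in Section 4.

We end this introduction with the notation. The matrix $A$ is real, symmetric, of order $n$, and not a multiple of the identity. It need not be definite. Its largest eigenvalue $\lambda_1$ may be multiple, and $E_{\lambda_1}$ is the associated eigenspace. We write $W$ for the width of the spectrum and $\Delta$ for the distance from $\lambda_1$ to the next distinct eigenvalue. The *error* of $x\neq0$ is $\lambda_1-R_A(x)$. The starting vector $u_0$ has unit norm, and its projection onto $E_{\lambda_1}$ is $\eta e$, where $\|e\|=1$. We always assume $\eta>0$.

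Let $\mathcal K_d(x):=\operatorname{span}\{x,Ax,\dots,A^{d-1}x\}$. We denote by $\operatorname{Lan}(\varepsilon)$ the least $d\ge1$ such that $\mathcal K_d(x)$ contains a vector of error at most $\varepsilon$ for every $x$ within $45^\circ$ of $E_{\lambda_1}$. This is the worst-case number of Lanczos steps on the given matrix from a good starting vector. It is a nonincreasing function of $\varepsilon$. The letter $C$ stands for absolute constants, which may change from line to line. Arithmetic is exact throughout.

## 2 The Newton path for the largest eigenvalue of a real symmetric matrix

Fix a unit vector $u$, and set

$$\rho:=R_A(u),\qquad g:=Au-\rho u,\qquad \delta:=\lambda_1-\rho,\qquad c:=\langle e,u\rangle .$$

We assume $c>0$ and $\delta>0$. Then $g\ne0$, since $\langle e,g\rangle=\delta c$. Let $M$ be the symmetric operator $(I-uu^T)(\rho I-A)$ on $u^\perp$, and let $\psi(w):=2\langle g,w\rangle-\langle Mw,w\rangle$. For $w\perp u$,

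$$(A-\rho I)(u+w)=\langle g,w\rangle u+(g-Mw),\qquad R_A(u+w)-\rho=\frac{\psi(w)}{1+\|w\|^2}. \tag{1}$$

When $A$ is positive definite, $\sqrt\rho\,u$ minimizes $P_A$ on its ray, and

$$P_A(\sqrt\rho\,(u+w))=P_A(\sqrt\rho\,u)-\tfrac{\rho}{2}\psi(w)+\tfrac{\rho^2}{4}\|w\|^4 .$$

Thus $Mp=g$ is the Newton equation on $u^\perp$ for both $P_A$ and $R_A$.

The conjugate gradient method (CG) starts from $p_0=0$ and $r_0=s_0=g$, and computes

$$\alpha_i=\frac{\|r_i\|^2}{\langle Ms_i,s_i\rangle},\quad p_{i+1}=p_i+\alpha_is_i,\quad r_{i+1}=r_i-\alpha_iMs_i,\quad s_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}s_i .$$

We consider it up to the first index $i$ at which $r_i=0$ or $\langle Ms_i,s_i\rangle\le0$. Define

$$t_i:=\langle g,p_i\rangle,\qquad m_i:=\|r_i\|^{-2}\in(0,+\infty].$$

We use the standard CG relations [10]. The residuals $r_i=g-Mp_i$ are mutually orthogonal, the $s_i$ are $M$-conjugate, $r_j\perp s_i$ for $i<j$, and $m_is_i=\sum_{l\le i}m_lr_l$ when $r_i\neq0$. In particular $\langle g,s_i\rangle=\|r_i\|^2$, so the $t_i$ increase.

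The *Newton path* is

$$p(t):=p_i+(t-t_i)m_is_i,\qquad t_i\le t\le t_{i+1}.$$

If $r_i=0$, the path ends at $p(t_i)=p_i$. If $r_i\ne0$ and $s_i$ has nonpositive curvature, we set $t_{i+1}:=+\infty$. The CG relations give

$$p(t)=\sum_{t_i<t}(t-t_i)m_ir_i,\qquad \|p(t)\|^2=\sum_{t_i<t}(t-t_i)^2m_i,\qquad \langle g,p(t)\rangle=t. \tag{2}$$

Let $m(t):=\sum_{t_i\le t}m_i$ and $m^-(t):=\sum_{t_i<t}m_i$. We call a truncation point $\gamma>0$ *admissible* if

$$\gamma^2m(\gamma)\ge1\qquad\text{and}\qquad\|p(\gamma)\|\le1. \tag{3}$$

Let $\gamma_*$ be the smallest $t$ such that $t^2m(t)\ge1$. It exists because $m$ is nondecreasing and right-continuous, and is infinite at the end of a finite path. It satisfies

$$\gamma_*^2\,m^-(\gamma_*)\le1. \tag{4}$$

Since $\|p(t)\|^2\le t^2m^-(t)$, the point $\gamma_*$ is admissible.

Steihaug's truncation [19] with radius $1$ is admissible too, provided that its residual test implies $\|r_i\|\le t_i$. Indeed, the first inequality in (3) holds when $\|p(\gamma)\|=1$, and also when $\gamma=t_i\ge\|r_i\|$. As $t_1\ge\|g\|^2/W$, this covers the quadratic test $\|r_i\|\le\|g\|^2/W$, applied for $i\ge1$, and every tighter test.

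From now on, $\gamma$ is admissible, $p:=p(\gamma)$ and $r:=g-Mp$. We shall need the averaged iterate of Hestenes and Stiefel [10], its residual, and one more scalar:

$$\bar p:=\frac1{m(\gamma)}\sum_{t_i\le\gamma}m_ip_i,\qquad \bar r:=g-M\bar p,\qquad \tau:=\sum_{t_i<\gamma}(\gamma-t_i)m_i .$$

If $m(\gamma)=+\infty$, we set $\bar p:=p$, so that $\bar r=r=0$.

**Lemma 2.1** *For every admissible $\gamma$,*

*i) $\langle r,\bar p\rangle=0$ and $\langle r,p\rangle\ge0$, and hence $\langle Mp,p\rangle\le\gamma\le\psi(p)$;*

*ii) $\|\bar r\|\le\gamma$, $\;0\le\langle g,\bar p\rangle\le\gamma$, $\;\psi(\bar p)\le\gamma$, and $\|p-\bar p\|\le\gamma\tau$.*

**Proof:** The case $m(\gamma)=+\infty$ is immediate. Otherwise, let $j$ be the last index with $t_j\le\gamma$, and let $\sigma:=(\gamma-t_j)m_j$. Then $p=p_j+\sigma s_j$ and $r=r_j-\sigma Ms_j$. The vector $r$ is orthogonal to $V:=\operatorname{span}\{s_0,\dots,s_{j-1}\}$, which contains $p_j$ and $\bar p$. Therefore

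$$\langle r,p\rangle=\sigma\left(\|r_j\|^2-\sigma\langle Ms_j,s_j\rangle\right)\ge0,$$

because either the curvature is nonpositive or $\sigma\le\alpha_j$. Since $\langle Mp,p\rangle=\gamma-\langle r,p\rangle$, this proves i).

Orthogonality of the residuals gives $\|\bar r\|=m(\gamma)^{-1/2}\le\gamma$. The number $\langle g,\bar p\rangle$ is an average of $t_0,\dots,t_j$. The point $p_j$ maximizes $\psi$ on $V$, so $\psi(\bar p)\le\psi(p_j)=t_j\le\gamma$. Finally, (2) gives $\|p'(t)\|^2=m(t)$ between breakpoints. Hence $\|p-p_i\|\le(\gamma-t_i)m(\gamma)^{1/2}$, and averaging yields $\|p-\bar p\|\le\tau\,m(\gamma)^{-1/2}\le\gamma\tau$. □

We now follow the component along $e$. Define polynomials recursively by

$$\varphi_i(\rho+z):=z-t_i+z\sum_{l<i}(t_i-t_l)\,m_l\,\varphi_l(\rho+z). \tag{5}$$

By (1) and (2), $r_i=\varphi_i(A)u$. The polynomial $\varphi_i$ has degree $i+1$ and a positive leading coefficient. Since $r_i\perp\mathcal K_{i+1}(u)$, its zeros are the Ritz values of $A$ on $\mathcal K_{i+1}(u)$. Hence $\varphi_i\ge0$ on $[\lambda_1,+\infty)$.

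Put $y_i:=\varphi_i(\lambda_1)$. Then

$$\langle e,r_i\rangle=c\,y_i,\qquad y_i\ge\max\{\delta-t_i,\,0\}. \tag{6}$$

The step is described by the numbers

$$\kappa:=\frac\delta\gamma,\qquad \beta:=\frac{\langle e,p\rangle}{c}=\sum_{t_i<\gamma}(\gamma-t_i)m_iy_i\ge0,\qquad G:=1+\beta. \tag{7}$$

The next iterate is $u_+:=(u+\xi p)/\|u+\xi p\|$. We allow two choices of $\xi$: the unit step $\xi=1$, and the *plane search* of [12, Section 3.5], which maximizes $R_A$ on $\operatorname{span}\{u,p\}$. A subscript $+$ marks the quantities attached to $u_+$.

The next theorem says that the error decreases substantially unless $\kappa$ is large, and that the component along $e$ grows when $G$ is large.

**Theorem 2.2** *For every admissible $\gamma$ and either choice of $\xi$,*

*i) $\frac12\le\kappa\le\frac2c$, $\;\delta_+\le\left(1-\frac1{2\kappa}\right)\delta$, and $\|p\|^2\le G/\kappa$;*

*ii) $c_+>0$ and $c_+^2\ge\frac12Gc^2$;*

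*iii) if $\gamma=\gamma_*$, then $c_+\ge c$.*

**Proof:** By (1) and Lemma 2.1,

$$\delta\ge\delta-\delta_+\ge\frac{\gamma}{1+\|p\|^2}\ge\frac\gamma2 . \tag{8}$$

This gives $\kappa\ge\frac12$ and the bound on $\delta_+$.

If $\kappa>1$, then $y_i\ge\delta-\gamma>0$ whenever $t_i\le\gamma$, so these residuals are nonzero. Bessel's inequality and (3) yield

$$1\ge c^2\sum_{t_i\le\gamma}m_iy_i^2\ge c^2(\kappa-1)^2 .$$

Thus $\kappa\le1+1/c\le2/c$ in all cases.

If $\kappa\ge1$, then $y_i\ge\delta-t_i\ge\kappa(\gamma-t_i)$, and so

$$\beta\ge\kappa\|p\|^2 . \tag{9}$$

If $\kappa<1$, then $\|p\|^2\le1\le G/\kappa$. This completes i).

For the plane search, the maximizer has the form $u+\xi p$ with $\xi>0$, because $\langle Au,p\rangle=\gamma>0$. Its residual is orthogonal to $u$ and to $p$. These two conditions read

$$\rho_+-\rho=\xi\gamma,\qquad 1-\frac1\xi=\frac{\langle r,p\rangle}{\gamma}-\xi\|p\|^2 . \tag{10}$$

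The first gives $\xi\le\kappa$. The second gives $1-1/\xi\ge-\xi$, hence $\xi\ge\frac12$. For both choices we therefore have $\frac12\le\xi\le\max\{1,\kappa\}$, and

$$c_+=c\,\frac{1+\xi\beta}{\sqrt{1+\xi^2\|p\|^2}}>0 .$$

If $\kappa\ge1$, then $\xi^2\|p\|^2\le\xi\beta$ by (9). Hence $c_+^2\ge(1+\xi\beta)c^2$, which gives ii) and iii).

If $\kappa<1$, then $\xi\le1$, and $c_+^2\ge\frac12(1+2\xi\beta)c^2$ gives ii). Suppose in addition that $\gamma=\gamma_*$. By (4) and the Cauchy–Schwarz inequality, $\gamma\tau\le\|p\|$. By (8),

$$1-\kappa\le\frac{\|p\|^2}{1+\|p\|^2}\le\frac{\|p\|}2 .$$

It follows from (6) and (7) that

$$\beta\ge\|p\|^2-(1-\kappa)\gamma\tau\ge\tfrac12\|p\|^2 .$$

Hence $(1+\xi\beta)^2\ge1+\xi^2\|p\|^2$, which is iii). □

## 3 A truncated Newton algorithm for computing the largest eigenpair

### 3.1 The algorithm

**Algorithm 1 (Truncated Newton method with earliest truncation)**

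*Outer iteration:*

Choose a unit vector $u_0$. For $k\ge0$ do

- Set $u:=u_k$, and compute $\rho$ and $g$; if $g=0$, stop;
- Compute $p$ by the inner iteration;
- Set $u_{k+1}:=(u+\xi p)/\|u+\xi p\|$, with $\xi=1$ or with $\xi$ given by the plane search.

*Inner iteration:*

Set $p:=0$, $r:=g$, $s:=g$, $t:=0$ and $m:=\|g\|^{-2}$. Repeat

- Set $\theta:=m^{-1/2}$ (smoothed residual norm); if $\theta\le t$, exit with $p$;
- Compute $v:=Ms$;
- If $\langle v,s\rangle\le0$ or $t+\|r\|^4/\langle v,s\rangle\ge\theta$, exit with $p+(\theta-t)s/\|r\|^2$;
- Set $\alpha:=\|r\|^2/\langle v,s\rangle$, $\;p:=p+\alpha s$, $\;t:=t+\alpha\|r\|^2$ and $r':=r-\alpha v$;
- Set $s:=r'+(\|r'\|^2/\|r\|^2)s$, $\;r:=r'$ and $m:=m+\|r\|^{-2}$.

The inner iteration returns $p(\gamma_*)$. The algorithm stores a fixed number of vectors and scalars, and uses no information on the spectrum.

A subscript $k$ on $\delta$, $c$, $\kappa$ or $G$ refers to the $k$-th outer iteration. We have $c_0=\eta$, and every $c_k$ is positive by Theorem 2.2. All iterates lie in $\mathcal K_n(u_0)$, on which $\lambda_1$ is a simple eigenvalue with eigenvector $e$. Consequently

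$$1-c_k^2\le\delta_k/\Delta, \tag{11}$$

and the algorithm stops only if $u_k=e$.

### 3.2 The number of outer iterations

The first result holds for every admissible truncation. In particular, it covers Steihaug's method with radius $1$ and the test $\|r_i\|\le\|g\|^2/W$.

**Theorem 3.1** *Let $\eta>0$, and let each outer iteration of Algorithm 1 use $p(\gamma)$ for an arbitrary admissible $\gamma$. Then*

*i) for $0<\varepsilon<\delta_0$, the error is at most $\varepsilon$ after at most $C\ln\dfrac{2\delta_0}{\eta\varepsilon}$ outer iterations;*

*ii) the iterates reach $e$ or converge to it, and $\delta_{k+1}\le16\,\delta_k^2/\Delta$.*

The difficulty lies in the steps with large $\kappa$, which occur near approximate eigenvectors that are not leading ones. We show that $\kappa$ is then essentially squared at each step, unless $c$ grows or $\delta$ drops. Since $\kappa\le2/c$, such squaring cannot last long.

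**Lemma 3.2** *Under the assumptions of Theorem 3.1, set $\ell_k:=\ln(2\kappa_k)\ge0$ and $w_k:=1+\ell_k+\ln G_k$. Then*

*i) if $\delta_{k+1}>0$,*

$$2\ell_k\le\ell_{k+1}+13+6\ln G_k+\ln G_{k+1}+2\ln\frac{\delta_k}{\delta_{k+1}};$$

*ii) if $a\le b$ and $\delta_b>0$,*

$$\sum_{k=a}^bw_k\le C\left(\ln\frac2{c_a}+\ln\frac{\delta_a}{\delta_b}\right).$$

**Proof:** We drop the index $k$ in i). If $\kappa<324\,G^3$, then $2\ell\le2\ln648+6\ln G\le13+6\ln G$, and we are done. Assume therefore that $\kappa\ge324\,G^3$.

Put $\chi:=\gamma/\sqrt\delta$, and introduce the norm

$$\|x\|_*^2:=\langle((\lambda_1+\delta)I-A)x,x\rangle .$$

Every eigenvalue $\lambda$ satisfies $|\lambda-\rho|\le\lambda_1+\delta-\lambda$. Hence

$$|\langle(A-\rho I)x',x\rangle|\le\|x'\|_*\|x\|_*,\qquad \|x\|\le\|x\|_*/\sqrt\delta . \tag{12}$$

For $x\perp u$ we have $\|x\|_*^2=\langle Mx,x\rangle+2\delta\|x\|^2$. Lemma 2.1 and Theorem 2.2 thus give $\|p\|_*^2\le3G\gamma$.

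We first show that $u+p$ has a small residual in the dual norm. Let $D:=p-\bar p$. By (6) and (7), $\beta\ge(\delta-\gamma)\tau\ge\delta\tau/2$. Hence $\|D\|\le\gamma\tau\le2G/\kappa$. Moreover $MD=\bar r-r$, so Lemma 2.1 gives

$$\langle MD,D\rangle=\langle\bar r,D\rangle-\langle r,p\rangle\le\gamma\|D\| .$$

It follows that

$$\|D\|_*^2\le(2G+8G^2)\chi^2\le10\,G^2\chi^2 .$$

By (1) and Lemma 2.1, $\|(A-\rho I)(u+\bar p)\|\le\sqrt2\,\gamma$. Using (12), we obtain for every $x$

$$|\langle(A-\rho I)(u+p),x\rangle|\le(\sqrt2+\sqrt{10}\,G)\chi\|x\|_*\le5G\chi\|x\|_* . \tag{13}$$

Next we pass from $u+p$ to $u+\xi p$. Taking $x=p$ in (13) gives

$$0\le\frac{\langle r,p\rangle}{\gamma}\le\zeta:=\frac{9G^{3/2}}{\sqrt\kappa}\le\frac12 .$$

For the plane search, (10) now shows that $\xi\le2$, and then that

$$|\xi-1|\le2\max\{\zeta,\,2G/\kappa\}=2\zeta .$$

This bound is trivial for the unit step. Thus $|\xi-1|\,\|p\|_*\le32\,G^2\chi$, and (12) and (13) yield

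$$|\langle(A-\rho I)(u+\xi p),x\rangle|\le37\,G^2\chi\|x\|_* . \tag{14}$$

Finally, take for $x$ the next step $p_+$. Since $p_+\perp u_+$, the left-hand side of (14) equals $\|u+\xi p\|\,\gamma_+$, which is at least $\gamma_+$. On the right-hand side,

$$\|p_+\|_*^2=\langle M_+p_+,p_+\rangle+(\delta+\delta_+)\|p_+\|^2\le3G_+\gamma_+\,\frac{\delta}{\delta_+}.$$

Hence $\gamma_+\le4107\,G^4G_+\gamma^2/\delta_+$, that is,

$$(2\kappa)^2\le8214\,G^4G_+\left(\frac{\delta}{\delta_+}\right)^2(2\kappa_+).$$

This proves i).

For ii), let $K:=b-a+1$. Theorem 2.2 gives $G_k\le2c_{k+1}^2/c_k^2$. Therefore

$$\sum_{k=a}^b\ln G_k\le K\ln2+2\ln\frac1{c_a}. \tag{15}$$

The same theorem gives $c_b^2\ge2^{1-K}c_a^2$ and $2\kappa_b\le4/c_b$, so that

$$2\ell_b\le\ln16+(K-1)\ln2+2\ln\frac1{c_a}.$$

Summing i) over $a\le k<b$ and using these two bounds, we get

$$\begin{aligned}\sum_{k=a}^b\ell_k&\le13(K-1)+7\sum_{k=a}^b\ln G_k+2\ln\frac{\delta_a}{\delta_b}+2\ell_b\\&\le19K+16\ln\frac1{c_a}+2\ln\frac{\delta_a}{\delta_b}.\end{aligned} \tag{16}$$

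On the other hand, Theorem 2.2 i) gives $\exp(-\ell_k)\le\ln(\delta_k/\delta_{k+1})$ for $k<b$, and $\exp(-\ell_b)\le1$. Since $20-\ell\le\exp(19-\ell)$ for every real $\ell$,

$$20K-\sum_{k=a}^b\ell_k\le\exp(19)\left(1+\ln\frac{\delta_a}{\delta_b}\right).$$

Adding this inequality to (16) gives $K\le C(\ln(2/c_a)+\ln(\delta_a/\delta_b))$. Substituting this bound into (15) and (16) proves ii). □

**Proof of Theorem 3.1:** Since $w_k\ge1$, Lemma 3.2 ii) with $a=0$ bounds $b+1$ whenever $\delta_b>\varepsilon$. This is i). Convergence to $e$ follows from (11).

The quadratic estimate is trivial if $\delta>\Delta/4$, so assume $\delta\le\Delta/4$. We work in $\mathcal K_n(u_0)$. For a unit vector $w\perp u$ in this space, Ky Fan's inequality gives $\rho+R_A(w)\le2\lambda_1-\Delta$. Hence $\langle Mw,w\rangle\ge\Delta-2\delta\ge\Delta/2$.

Apply (1) with $u+w=e/c$, and then Lemma 2.1:

$$\delta\le\max\psi=\psi(\bar p)+\langle M^{-1}\bar r,\bar r\rangle\le\gamma+2\gamma^2/\Delta .$$

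Also $\|p\|^2\le2\gamma/\Delta$, so (8) gives $\delta-\delta_+\ge\gamma-2\gamma^2/\Delta$. Therefore $\delta_+\le4\gamma^2/\Delta\le16\delta^2/\Delta$. □

### 3.3 The number of matrix-vector products

We return to Algorithm 1 as stated, with $\gamma=\gamma_*$. Let $N(\varepsilon)$ be the number of products with $A$ that it uses to produce an outer iterate of error at most $\varepsilon$. The next theorem is our main result.

**Theorem 3.3** *For every real symmetric $A$, every $u_0$ with $\eta>0$, and every $0<\varepsilon<\delta_0$,*

$$N(\varepsilon)\le C\Bigg(\operatorname{Lan}(\varepsilon)\ln\frac2\eta+\sum_{i\ge0:\ 2^i\varepsilon<\delta_0}\operatorname{Lan}(2^i\varepsilon)\Bigg). \tag{17}$$

*In particular,*

$$N(\varepsilon)\le C\operatorname{Lan}(\varepsilon)\,\ln\frac{2\delta_0}{\eta\varepsilon}. \tag{18}$$

We first express $\operatorname{Lan}$ in terms of polynomials. The duality argument is of the kind used by Greenbaum [9] to show that the minimax bound for CG is sharp.

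**Lemma 3.4** *Let $\varepsilon>0$.*

*i) Suppose that a polynomial $q$ of degree less than $d$ satisfies $q(\lambda_1)=1$ and $(\lambda_1-\lambda)q(\lambda)^2\le\varepsilon$ on $\operatorname{spec}(A)$. Then $\operatorname{Lan}(\varepsilon)\le d$.*

*ii) Suppose that $\|x\|=1$ and that $\mathcal K_d(x)$ contains a vector of error at most $\varepsilon$. Then some $q$ of degree less than $d$ satisfies $q(\lambda_1)=1$ and $\langle(\lambda_1I-A)q(A)^2x,x\rangle\le\varepsilon$.*

*iii) There is a polynomial $h$ of degree less than $2\operatorname{Lan}(\varepsilon)$ such that $|h|\le1$ on $\operatorname{spec}(A)$ and $h(\lambda_1+4\varepsilon)\ge2$.*

**Proof:** In i), the error of $q(A)x$ is at most $\varepsilon\tan^2\angle(x,E_{\lambda_1})$, which is at most $\varepsilon$ for the vectors $x$ concerned.

For ii), let $v$ be the unit Ritz vector on $\mathcal K_d(x)$ for the largest Ritz value $\theta$. Then $v=q(A)x$, where the zeros of $q$ are the other Ritz values and $q(\theta)=1/\langle v,x\rangle$. Hence $|q(\lambda_1)|\ge|q(\theta)|\ge1$, and it suffices to divide $q$ by $q(\lambda_1)$.

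For iii), let $d:=\operatorname{Lan}(\varepsilon)$, and let $\mu$ be a probability measure on $\operatorname{spec}(A)$. Choose a unit vector whose spectral measure is the average of $\mu$ and the unit mass at $\lambda_1$. This vector is within $45^\circ$ of $E_{\lambda_1}$. By ii), some $q$ of degree less than $d$ satisfies

$$q(\lambda_1)=1,\qquad\int(\lambda_1-\lambda)q(\lambda)^2\,d\mu\le2\varepsilon .$$

The integral is convex in $q$ and linear in $\mu$, and $\mu$ ranges over a compact simplex. By the minimax theorem, a single such $q$ satisfies $(\lambda_1-\lambda)q(\lambda)^2\le2\varepsilon$ on the whole spectrum. (The infimum over $q$ is attained, since this is a finite-dimensional best approximation problem.)

Write $q(\lambda)=\prod_j(1-a_j(\lambda_1-\lambda))$ with complex $a_j$. Replacing each $a_j$ by $\max\{\operatorname{Re}a_j,0\}$ does not increase $|q|$ on the spectrum, and makes $q\ge1$ on $[\lambda_1,+\infty)$. We may then take $h(\lambda):=(\lambda-\lambda_1)q(\lambda)^2/(2\varepsilon)$. □

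**Lemma 3.5** *The $k$-th outer iteration of Algorithm 1 uses at most $C\operatorname{Lan}(\delta_k)\,w_k$ products with $A$.*

**Proof:** We drop the index $k$. The inner iteration uses $J:=\#\{i:t_i<\gamma\}$ products, and the rest of the outer iteration uses at most two.

For $i<J$, define

$$Q_i(z):=1+z\sum_{l<i}(t_i-t_l)\,m_l\,Q_l(z).$$

By (2), $r_i=Q_i(-M)g$, so $Q_i(-z)$ is the CG residual polynomial. Thus $Q_i(z)=\prod_\theta(1+z/\theta)$, where $\theta$ runs over the Ritz values of $M$ on $\operatorname{span}\{s_0,\dots,s_{i-1}\}$. These are positive. Consequently $Q_i(5\delta)\le Q_i(\delta)^5$ and, by (4),

$$Q_i(\delta)\le\exp(\delta\,Q_i'(0))\le\exp(\delta\gamma\,m^-(\gamma))\le\exp(\kappa). \tag{19}$$

Compare the recursion for $Q_i$ with (5). Induction on $i$ gives

$$(z-\gamma)\,Q_i(z)\le\varphi_i(\rho+z)\le z\,Q_i(z)\qquad(z>0).$$

Also $y_i\le\delta G$, by (5) and (7). If $\kappa\ge2$, the lower bound with $z=\delta$ therefore gives $Q_i(\delta)\le2G$. If $\kappa<2$, then (19) gives $Q_i(\delta)\le8$. Put $\nu:=\lambda_1+4\delta=\rho+5\delta$. In both cases,

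$$0\le\varphi_i(\nu)\le5\delta\,(8G)^5 .$$

The polynomials $1,\sqrt{m_0}\,\varphi_0,\dots,\sqrt{m_{J-1}}\,\varphi_{J-1}$ are orthonormal for the spectral measure of $u$. Expand any polynomial $f$ of degree at most $J$ in this basis. The Cauchy–Schwarz inequality and (4) give

$$f(\nu)^2\le\|f(A)u\|^2\Big(1+\sum_{i<J}m_i\varphi_i(\nu)^2\Big)\le\|f(A)u\|^2\left(1+25\kappa^2(8G)^{10}\right).$$

Take $f=h^j$, where $h$ is given by Lemma 3.4 iii) with $\varepsilon=\delta$, and $j:=\lfloor J/(2\operatorname{Lan}(\delta))\rfloor$. Then

$$4^j\le1+25\kappa^2(8G)^{10}.$$

Hence $j+1\le C(1+\ln(2\kappa)+\ln G)$. Since $J<2(j+1)\operatorname{Lan}(\delta)$, the lemma follows. □

**Proof of Theorem 3.3:** Let $L_i:=\operatorname{Lan}(2^i\varepsilon)$ if $2^i\varepsilon<\delta_0$, and $L_i:=0$ otherwise. This sequence is nonincreasing. If $2^i\varepsilon<\delta_k\le2^{i+1}\varepsilon$, then

$$\operatorname{Lan}(\delta_k)\le L_i=\sum_{j\ge i}(L_j-L_{j+1}).$$

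Lemma 3.5 therefore gives

$$N(\varepsilon)\le C\sum_{j\ge0}(L_j-L_{j+1})\sum_{k:\ \varepsilon<\delta_k\le2^{j+1}\varepsilon}w_k .$$

The inner sum runs over consecutive indices, and $c_k\ge\eta$ for all $k$ by Theorem 2.2 iii). By Lemma 3.2 ii), this sum is at most $C(\ln(2/\eta)+j+1)$. Summation by parts gives (17).

The sum in (17) has at most $1+\log_2(\delta_0/\varepsilon)$ terms, each at most $\operatorname{Lan}(\varepsilon)$. This gives (18). □

### 3.4 Comparison with the Lanczos method

Theorem 3.3 contains the two classical Lanczos bounds. At high accuracy, it also compares Algorithm 1 with the Lanczos run from the same starting vector.

**Corollary 3.6** *Let $\eta>0$ and $0<\varepsilon<\delta_0$. Then*

*i) $N(\varepsilon)\le C\sqrt{W/\varepsilon}\;\ln(2/\eta)$;*

*ii) if $\varepsilon\le\Delta$, then $N(\varepsilon)\le C\sqrt{W/\Delta}\;\ln\dfrac{2\Delta}{\eta\varepsilon}$;*

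*iii) if the projection of $u_0$ onto every eigenspace has squared norm at least $\omega$, if $\varepsilon\le\omega^2\Delta$, and if $\mathcal K_d(u_0)$ contains a vector of error at most $\varepsilon$, then $N(\varepsilon)\le C\,d\,\ln\dfrac{2\delta_0}{\eta\varepsilon}$.*

**Proof:** Write $\lambda_1-\lambda=W\sin^2\vartheta$. The function

$$q(\lambda):=\frac{\sin((2d-1)\vartheta)}{(2d-1)\sin\vartheta}$$

is a polynomial in $\lambda$ of degree $d-1$. It satisfies $q(\lambda_1)=1$ and $(\lambda_1-\lambda)q(\lambda)^2\le W/(2d-1)^2$ on the spectrum. By Lemma 3.4 i), $\operatorname{Lan}(\varepsilon)\le2\sqrt{W/\varepsilon}$ for $\varepsilon\le W$. The sum in (17) is then dominated by a geometric series, and i) follows.

For ii), choose $d\le4\sqrt{W/\Delta}$ such that $(\lambda_1-\lambda)q^2\le\Delta/4$. Then $q^2\le\frac14$ at every eigenvalue other than $\lambda_1$. Taking powers of $q$ shows that

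$$\operatorname{Lan}(\delta)\le4\sqrt{W/\Delta}\;\lceil\log_4(\Delta/\delta)\rceil\qquad(\delta\le\Delta/4). \tag{20}$$

By i), an error of at most $\Delta/32$ is reached within $C\sqrt{W/\Delta}\,\ln(2/\eta)$ products. From then on $c_k^2\ge31/32$ by (11), so $w_k\le C$ by Theorem 2.2. By Lemma 3.5 and (20), iteration $k$ then costs at most

$$C\sqrt{W/\Delta}\;\ln\frac{\Delta}{16\delta_k}$$

products. By Theorem 3.1 ii), this logarithm at least doubles at each step. Its sum over the remaining iterations with $\delta_k>\varepsilon$ is thus at most $2\ln(\Delta/\varepsilon)$. This proves ii).

For iii), Lemma 3.4 ii) provides $q$ of degree less than $d$ with $q(\lambda_1)=1$ and $(\lambda_1-\lambda)q^2\le\varepsilon/\omega$ on the spectrum. At the eigenvalues other than $\lambda_1$, this gives $q^2\le\varepsilon/(\omega\Delta)\le\omega$. Hence $(\lambda_1-\lambda)q^4\le\varepsilon$ on the spectrum, and $\operatorname{Lan}(\varepsilon)\le2d$. We conclude with (18). □

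If $u_0$ is uniformly distributed on the sphere, then $\eta\ge\sigma/\sqrt n$ with probability at least $1-\sigma$. On this event, i) gives $O(\sqrt{W/\varepsilon}\,\ln(n/\sigma))$ products. This is the order obtained by Kuczyński and Woźniakowski [11] for the Lanczos method. By the lower bound of Simchowitz, El Alaoui and Recht [16], no algorithm based on matrix-vector products improves on the order $\sqrt{W/\varepsilon}\,\ln n$ in the worst case, when $n$ is sufficiently large in terms of $W/\varepsilon$.

Theorem 3.3 also reflects the distribution of the eigenvalues. Suppose that all but $j$ distinct eigenvalues lie in $[\lambda_1-W',\lambda_1]$, with $W'\ge\varepsilon$. Multiplying the polynomial for this interval by $j$ linear factors gives $\operatorname{Lan}(\varepsilon)\le j+2\sqrt{W'/\varepsilon}$, however distant the remaining eigenvalues are.

### 3.5 The classical stopping tests

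The residual test used in [12] is that of Dembo and Steihaug [6], which requires in particular $\|r_i\|\le\|g\|^2$. Theorem 3.1 shows that tests of this kind, combined with a unit radius, lead to few outer iterations. We now show that they can make a single inner iteration far too long. The same holds, to a lesser degree, for the test $\|r_i\|\le t_i$, which is ours without the smoothing.

**Theorem 3.7** *Let the inner iteration of Algorithm 1 run until it meets nonpositive curvature, reaches $\|p\|=1$, or satisfies one of the residual tests below. For each test, there are arbitrarily small $\varepsilon>0$, and instances with $1\le W\le5$ and $\eta>1/\sqrt2$, on which an outer iterate of error at most $\varepsilon$ requires at least*

*i) $(8\varepsilon)^{-1}$ products, for the test $\|r_i\|\le\|g\|^2$ or any tighter one;*

*ii) $(8\varepsilon)^{-2/3}$ products, for the test $\|r_i\|\le t_i$.*

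*On the same instances, Algorithm 1 needs at most $C\varepsilon^{-1/2}$ products.*

**Proof:** Take integers $L\ge2$ and $d\ge2L$, and set

$$\omega_i:=\frac1{4L^3}\quad(0\le i<L),\qquad \omega_i:=\frac1{4d^3}\quad(L\le i<d).$$

Let $f_0,\dots,f_{d-1}$ be the coordinate vectors of $\mathbb R^d$. Let $F$ be the unit lower bidiagonal matrix with $F_{i+1,i}=-\sqrt{\omega_{i+1}/\omega_i}$. Define

$$M:=FF^T,\qquad g:=\sqrt{\omega_0}\,f_0,\qquad A:=\begin{pmatrix}0&g^T\\ g&-M\end{pmatrix},\qquad u_0:=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\rho=0$, and the first Newton equation is $Mp=g$, with $M$ positive definite. Since $\|F\|\le2$ and $\|g\|\le\frac12$, we have $W\le5$. The diagonal of $A$ contains $0$ and $-1$, so $W\ge1$.

We claim that CG produces $r_i=\sqrt{\omega_i}\,f_i$ and $\alpha_i=1$ for $i<d$. If the formula for the residuals holds up to index $i$, then $s_i=\omega_i\sum_{l\le i}f_l/\sqrt{\omega_l}$, and so $F^Ts_i=\sqrt{\omega_i}\,f_i$. This gives $\alpha_i=1$ and the stated $r_{i+1}$, with $r_d=0$.

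Consequently $t_i=\sum_{l<i}\omega_l$, and (2) gives

$$\frac1{4L^2}<t_d\le\frac5{16L^2},\qquad \|p_d\|^2\le4L^4t_d^2+\frac14<1 .$$

The whole path thus lies in the open unit ball, and only the residual test can stop the inner iteration.

Put $\varepsilon:=1/(8L^2)$. By (1), $\delta_0=\lambda_1\ge t_d/2>\varepsilon$, so the first inner iteration must be completed. The leading eigenvector is proportional to $(1,(\lambda_1I+M)^{-1}g)$. Its second block has norm at most $\|M^{-1}g\|=\|p_d\|<1$, and so $\eta>1/\sqrt2$.

For $i<d$ we have $\|r_i\|\ge\frac12d^{-3/2}$. If $d=L^2$, this exceeds $\|g\|^2=1/(4L^3)$, and $d=(8\varepsilon)^{-1}$. If $L=j^3$ and $d=j^4$ with $j\ge2$, it exceeds $t_d$, and $d=(8\varepsilon)^{-2/3}$. In each case the first inner iteration takes $d$ products. The last assertion is Corollary 3.6 i). □

## 4 Conclusion

We showed that a truncated Newton method reaches the largest eigenpair of a real symmetric matrix from every starting vector that is not orthogonal to the leading eigenspace. It needs neither random perturbations nor a separate procedure for leaving saddle points. With any admissible truncation, the number of outer iterations is logarithmic and independent of the gaps. With the earliest admissible truncation, the number of products has the worst-case order of the Lanczos method, and is within a logarithmic factor of $\operatorname{Lan}(\varepsilon)$ on every matrix. The classical quadratic residual test does not have this property.

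The results have several limits. The absolute constants produced by the proofs are very large, so the theorems give orders of growth and do not explain the small ratios observed in [12]. We report no numerical experiments and do not treat rounding errors. We also do not cover Algorithm 6 of [12] exactly as stated there, or searches over subspaces of dimension greater than two.

The theorems carry over to $Ax=\lambda Bx$, with $B$ positive definite, by working with $B^{-1}A$ in the $B$-inner product. Each product then requires a solve with $B$. Without such solves, or with a general preconditioner, our proof of the sign property (6) no longer applies, and we leave open whether the method retains a comparable global bound.
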